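# Belief, self-reference, and the probability of provability

Claude

*Autonomous unpublished manuscript*

A Dempster–Shafer belief function can be read as an inner measure, or as the probability that a statement is provable from a randomly chosen theory. For consistent theories the two readings obey the same laws, as long as beliefs are not themselves objects of belief. We determine the laws of the second reading when they are. Our agents are randomized programs that add axioms to Peano arithmetic. Our language is Fagin and Halpern's propositional language of linear inequalities between beliefs, with arbitrary nesting. We give an axiom system whose theorems are exactly the formulas true of every such agent under every arithmetical interpretation. These are also exactly the formulas whose interpretations Peano arithmetic always proves. One further axiom schema yields the logic of agents who choose among finitely many theories with rational probabilities. Both logics are decidable. Their satisfiability problems are complete for nondeterministic doubly exponential time, even with only two levels of nesting.

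*Key words:* belief function, probability of provability, provability logic, Löb's theorem, complete axiomatization.

## 1. Introduction

There are two well-known ways to explain belief functions in terms of probability. Fagin and Halpern (1991) show that, as functions on formulas, belief functions are precisely inner measures. From this they obtain a complete axiom system AX for linear inequalities between beliefs, and show that satisfiability is NP-complete. Pearl (1988) instead describes belief as the *probability of provability*: a theory is drawn at random, and the belief in a statement is the chance that the theory proves it. Fagin and Halpern observe that this reading, too, fits their framework.

The agreement rests on the fact that the statements believed are propositional. Suppose that the theories contain arithmetic. Then "my belief in α exceeds 1/2" is itself an arithmetical statement, and the agent has a degree of belief in it. The two readings now separate. In a probability structure, a statement about inner measures holds at all states or at none, so the agent is certain of it or of its negation. For provability, Gödel's second theorem denies a sound agent such knowledge of itself.

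What are the laws of the probability of provability? Without randomness, the corresponding question was answered by Solovay (1976), who showed that Löb's theorem and the elementary properties of proofs account for all the propositional laws of provability. We prove the analogous theorem for belief, where a law is a formula that holds for all randomized, effectively generated extensions of Peano arithmetic. The axiom that a contradiction has belief 0 must be dropped, and two principles must be added. One is a form of Löb's rule. The other says that an agent is certain of every true strict lower bound on a quantity that can only grow as more is proved. Nothing else is needed.

The theorem also holds relative to any finite set of provable assumptions. It therefore decides questions about self-referential sentences, such as one equivalent to "my belief in this sentence is at most 1/2," and it decides whether any consistent agent provably meets a specification written in the language. We determine the complexity of these problems exactly.

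The laws depend on whether there are finitely or infinitely many theories. For example, a sound agent can be certain that it is consistent with positive probability, but not if it chooses from a fixed finite list of theories. We treat both cases.

Section 2 defines random theories. Section 3 gives the axioms and states the main theorem, which is proved in Sect. 4. Section 5 considers sound agents, and Sect. 6 deals with complexity. Earlier work is discussed in Sect. 7, and we conclude in Sect. 8.

## 2. Random theories

Let PA be Peano arithmetic and Pr its usual provability predicate. "True" means true of the natural numbers, so all theorems of PA are true. We use two standard facts (see Boolos 1993).

**D1.** If α is provably equivalent in PA to a Σ₁ sentence, then PA ⊢ α → Pr(α).

**D2** (Löb 1955). If PA ⊢ Pr(α) → α, then PA ⊢ α.

A *random theory* T is a program that enumerates pairs ([a, b), α), where 0 ≤ a < b ≤ 1 are rational and α is a sentence of arithmetic. For ω ∈ [0, 1), the theory T_ω consists of PA and all sentences enumerated with an interval containing ω. A program that tosses coins and prints axioms is a special case: take ω to be the sequence of tosses. Define

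E(α) = {ω : T_ω ⊢ α},  Bel(α) = |E(α)|,

where |·| is Lebesgue measure.

We call T *consistent* if Bel(0 = 1) = 0, and *sound* if every sentence it enumerates is true. We call T *finite* if there is a finite set of rationals that, provably in PA, contains all the endpoints T uses. A finite random theory is thus a finite list of recursively enumerable extensions of PA, with rational probabilities. This is the form in which Fagin and Halpern state Pearl's idea.

Let E_s(α) be the set of ω for which α has a proof with code at most s, from PA and the axioms of T_ω enumerated in s steps. It is a computable finite union of rational intervals, and it increases to E(α). So linear inequalities between values of Bel are arithmetical statements about limits of bounded monotone sequences of rationals. When reasoning in PA we treat these limits as real numbers. This is justified by working in ACA₀, which is conservative over PA (Simpson 2009). Concatenating proofs gives:

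**D3.** PA proves that Pr(α) implies Bel(α) = 1, that Pr(α → β) implies E(α) ⊆ E(β), and that E(α ∧ β) = E(α) ∩ E(β).

Here an inclusion means that each finite stage of the first set lies in some finite stage of the second, which is all we need to compare measures.

We do not normalize Bel. A linear inequality between the normalized beliefs (Bel(α) − Bel(0 = 1))/(1 − Bel(0 = 1)), when these are defined, becomes a linear inequality in Bel on clearing the denominator.

## 3. Reasoning about belief and provability

*Formulas* are built from primitive propositions and *true* by Boolean connectives and the following clause: if φ₁, …, φ_k are formulas and a₁, …, a_k, b are rational, then

a₁w(φ₁) + … + a_k w(φ_k) ≥ b

is a formula. We call it a *basic weight formula*, and its left side a *term*. The relations ≤, <, >, = are abbreviations. We write Cφ, for "φ is certain," in place of w(φ) = 1. Let [k] = {1, …, k}. For I ⊆ [k], let φ_I be the conjunction of the φ_i with i ∈ I, where φ_∅ is *true*.

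An *interpretation* consists of a random theory T and an arithmetical sentence p\* for each primitive proposition p. We extend \* to all formulas by letting it commute with the connectives and translating w(φ) as Bel(φ\*).

On Boolean combinations of basic weight formulas with propositional arguments, consistent random theories obey exactly the system AX. Its axioms hold by D3 and inclusion–exclusion. Conversely, a formula that AX does not prove is falsified by a mass function on sets of atoms (Fagin and Halpern 1991, proposition 3.4 and corollary 5.4), which by linearity may be taken rational. Interpret the primitive propositions so that every atom is consistent with PA (Mostowski 1961). Then assert the disjunction of each set of atoms on an interval of its own, whose length is the mass of the set.

For nested formulas we need one new notion. A term Σ_{I⊆[k]} a_I w(φ_I) is *increasing* if the function g(J) = Σ_{I⊆J} a_I satisfies g(J) ≤ g(J′) whenever J ⊆ J′. Such a term is the expectation of a nondecreasing function of the set of φ_i that are provable. Examples are w(φ) and w(φ) + w(ψ) − w(φ ∧ ψ).

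The system AXP is as follows. The names W1, W2, and W6 are those used in AX.

- **Taut.** All instances of propositional tautologies.
- **Ineq.** All instances of Boolean combinations of linear inequalities that are valid over the reals.
- **W1.** w(φ) ≥ 0.
- **W2.** w(*true*) = 1.
- **W6.** w(φ₁ ∨ … ∨ φ_k) ≥ Σ_{∅≠I⊆[k]} (−1)^{|I|+1} w(φ_I).
- **Per.** t > b → C(t > b), for increasing t (persistence).
- **MP.** From φ and φ → ψ infer ψ.
- **Mon.** From φ → ψ infer w(φ) ≤ w(ψ).
- **Löb.** From Cφ → φ infer φ.

The system AXP_fin has, in addition,

- **Per′.** t ≥ b → C(t ≥ b), for increasing t.

We write γ ⊢ φ if φ is derivable when the single formula γ is added as an axiom, and ⊢ φ if γ is *true*.

**Theorem 3.1**

For all formulas γ and φ, the following are equivalent.

(a) γ ⊢ φ in AXP.

(b) For every interpretation such that PA ⊢ γ\*, we have PA ⊢ φ\*.

(c) For every interpretation such that PA ⊢ γ\*, the sentence φ\* is true.

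The same holds for AXP_fin if interpretations are restricted to finite random theories.

In particular, φ is true of all consistent random theories iff ⊢ w(*false*) = 0 → φ. We begin with the easier implication.

**Proposition 3.2**

In both versions of theorem 3.1, (a) implies (b).

*Proof*

We use induction on derivations. Taut and MP are clear, and Ineq holds in every ordered field. W1, W2, and Mon follow from the definition and D3. For W6, the set E(α₁ ∨ … ∨ α_k) contains the union of the E(α_i). By D3 and inclusion–exclusion, the right side of W6 is the measure of that union. For Löb, if PA ⊢ Bel(φ\*) = 1 → φ\*, then PA ⊢ Pr(φ\*) → φ\* by D3, and D2 applies.

Let t be increasing, with g as in the definition, and put

G_s = ∫ g({i : ω ∈ E_s(φ_i\*)}) dω = Σ_I a_I |⋂_{i∈I} E_s(φ_i\*)|.

Provably in PA, this computable sequence of rationals is nondecreasing and, by D3, converges to the value of t. Hence (t > b)\* is provably equivalent to the Σ₁ sentence ∃s (G_s > b). Now Per follows from D1 and D3. If T is finite, the G_s provably take only finitely many values. Then (t ≥ b)\* is equivalent to ∃s (G_s ≥ b), which gives Per′. ■

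## 4. Completeness

We treat AXP (the *general case*) and AXP_fin (the *finite case*) together. We first define a polyhedral region R of states of belief. We then show that the axioms confine the agent to R, and that every rational state in R is realized in arithmetic.

Fix γ and φ, and let ψ₁, …, ψ_N be all the formulas that occur in them, at any depth, as arguments of w. Let Δ be the simplex of probability distributions on the subsets of [N]. For x ∈ Δ, think of x(J) as the probability that the provable ψ_i are exactly those with i ∈ J. We write δ_J for the distribution concentrated at J.

A *point* is a pair (π, x), where x ∈ Δ and π is a truth assignment to the primitive propositions in γ and φ. We evaluate Boolean combinations of subformulas of γ and φ at a point by giving w(ψ_i) the value x({J : i ∈ J}).

An *up-set* is a family 𝒰 of subsets of [N] that is closed under supersets. Write x ≤ y if x(𝒰) ≤ y(𝒰) for every up-set 𝒰. For Y ⊆ Δ, define

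↓Y = {x ∈ Δ : x ≤ y for some y in the closure of Y} in the general case,

↓Y = {x ∈ Δ : x ≤ y for some y ∈ Y} in the finite case.

In both cases ↓ is monotone, Y ⊆ ↓Y = ↓↓Y, and ↓ commutes with finite unions. In the general case ↓Y is closed, by compactness.

A set is *semilinear* if it is defined by a Boolean combination of linear inequalities with rational coefficients. A nonempty semilinear set has a rational member. By quantifier elimination for real addition, ↓Y is semilinear whenever Y is, and can be computed from Y.

A *demand* is a pair q = (J, i) with J ⊆ [N] and i ∈ [N] − J. We say that x *makes* this demand if x(J) > 0. Intuitively, a theory that proves ψ_J but not ψ_i needs a model of ψ_J ∧ ¬ψ_i. Let

W_q = {y ∈ Δ : (π, y) satisfies γ ∧ ψ_J ∧ ¬ψ_i for some π}.

For each set Q of demands define, by recursion on the size of Q,

R_Q = {x ∈ Δ : for every demand q made by x, we have q ∈ Q and x ∈ ↓(R_{Q−q} ∩ W_q)}.

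These sets are semilinear, and an immediate induction shows that they increase with Q. Let Q₀ be the set of all demands, and let R = R_{Q₀}. A point (π, x) is *admissible* if x ∈ R and (π, x) satisfies γ.

The definition uses each demand at most once along a chain of witnesses. The next result shows that nothing is lost by this.

**Proposition 4.1**

A distribution x is in R iff x ∈ ↓(R ∩ W_q) for every demand q that x makes.

*Proof*

Fix q, and let D = ↓(R_{Q₀−q} ∩ W_q). It suffices to show that ↓(R ∩ W_q) = D.

We claim that R_Q ⊆ R_{Q−q} ∪ D for all Q, and argue by induction on the size of Q. Let x ∈ R_Q − D. Then x does not make q, since otherwise x ∈ ↓(R_{Q−q} ∩ W_q) ⊆ D. If x makes q′, the induction hypothesis gives

x ∈ ↓(R_{Q−q′} ∩ W_{q′}) ⊆ ↓(R_{Q−q′−q} ∩ W_{q′}) ∪ D.

As x ∉ D, this shows that x ∈ R_{Q−q}, proving the claim.

Taking Q = Q₀ gives R ∩ W_q ⊆ D, and so ↓(R ∩ W_q) ⊆ D. The reverse inclusion follows from monotonicity. ■

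**Proposition 4.2**

If every admissible point satisfies φ, then γ ⊢ φ.

*Proof*

From W2, W6, and Mon we get w(χ) ≤ 1 and

w(χ ∧ θ) ≥ w(χ) + w(θ) − 1.  (1)

Thus certainty is preserved by conjunction and by derivable implication. Call χ *persistent* if ⊢ χ → Cχ. The persistent formulas include *true* and *false*, and are closed under conjunction, disjunction, and derivable equivalence.

Define the terms m_J = Σ_{I⊇J} (−1)^{|I−J|} w(ψ_I). By Möbius inversion,

Σ_{J⊇I} m_J = w(ψ_I).  (2)

For semilinear Y ⊆ Δ, let ⟦Y⟧ be a formula saying that the vector (m_J) is in Y. We establish three facts.

(i) ⊢ ⟦Δ⟧. The m_J sum to 1, by (2) and W2. For J = [N], the inequality m_J ≥ 0 is W1. For other J, apply W6 to the formulas ψ_J ∧ ψ_i with i ∉ J, and note that by Mon their disjunction has weight at most w(ψ_J).

It follows from (i), (2), Taut, and Ineq that a Boolean combination of formulas ⟦Y⟧ and subformulas of γ and φ is derivable if it holds at every point. Here ⟦Y⟧ holds at (π, x) when x ∈ Y.

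(ii) ⊢ C(ψ_J → ψ_i) → m_J = 0, for i ∉ J. By (1) and Mon, the antecedent implies w(ψ_J) − w(ψ_{J∪{i}}) ≤ 0. By (2), this difference is a sum of terms m_{J′}, one of which is m_J. All of them are nonnegative by (i).

(iii) If Y is semilinear, then ¬⟦↓Y⟧ is persistent. In the general case we may replace Y by its closure, and write it as a finite union of nonempty sets P, each defined by finitely many weak inequalities. In the finite case we do the same with Y itself, allowing strict inequalities too.

Let K be the cone of vectors v of total sum 0 with v(𝒰) ≥ 0 for all up-sets 𝒰. Then ↓Y is the intersection of Δ with the union of the sets {y − v : y ∈ P, v ∈ K}. By Fourier–Motzkin elimination, each of these sets is defined by finitely many rational inequalities Σ_J g(J)x(J) ≤ b, some of which may be strict in the finite case. The set is nonempty, and is closed under subtracting positive multiples of δ_{J′} − δ_J for J ⊆ J′. Hence each such g is nondecreasing.

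By (2), Σ_J g(J)m_J therefore equals an increasing term. So ¬⟦↓Y⟧ is equivalent to a conjunction of disjunctions of formulas t > b (or also t ≥ b, in the finite case) with t increasing. These are persistent by Per and Per′, which proves (iii).

Now let q = (J, i) be a demand, and put D_q = ↓(R ∩ W_q). Since R ∩ W_q ⊆ D_q,

γ ⊢ ⟦R⟧ ∧ ¬⟦D_q⟧ → (ψ_J → ψ_i).

With (iii), Mon, and (ii), this gives

γ ⊢ C⟦R⟧ ∧ ¬⟦D_q⟧ → m_J = 0.

This holds for every demand, so by proposition 4.1 we have γ ⊢ C⟦R⟧ → ⟦R⟧. The rule Löb yields γ ⊢ ⟦R⟧. By hypothesis γ ∧ ⟦R⟧ → φ holds at every point, so γ ⊢ φ. ■

We turn to arithmetic. As in Solovay's proof, a program will move to a new position when it finds a proof that it does not end there. There is an added difficulty. Axioms cannot be withdrawn, and x may lie only below a *limit* of the distributions to which the program must be able to move. So the program must approach x without ever reaching it.

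**Proposition 4.3**

Let (π₀, x₀) be admissible, with x₀ rational. There is an interpretation such that PA ⊢ γ\* and, for each subformula χ of γ or φ, the sentence χ\* is true iff (π₀, x₀) satisfies χ. In the finite case, its random theory T is finite. If (π₀, x₀) satisfies w(ψ_i) > 0 → ψ_i for every i, then T is sound.

*Proof*

Consider first the general case. Write z ≪ x if, for every up-set 𝒰 with ∅ ∉ 𝒰, either z(𝒰) = 0 or z(𝒰) < x(𝒰). Then δ_∅ ≪ x for every x, and z ≪ x implies z ≤ (z + x)/2 ≪ x. We need two more facts.

**G1.** If z ≪ x and x ∈ ↓Y, then z ≪ y for some y ∈ Y.

**G2** (Strassen 1965). If z ≤ z′, then some distribution on pairs J ⊆ J′ has marginals z and z′.

G1 holds because {y : z ≪ y} is upward closed and open in Δ. For fixed N and semilinear Y, both facts are first-order sentences about (ℝ, +, <, 1). The theory of divisible ordered abelian groups with a positive constant is complete, and PA proves its axioms for the rationals. So PA proves G1 and G2 for rational vectors.

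The program T maintains:

- a sequence σ of distinct demands;
- a point (π, x), with x rational;
- a step function X from [0, 1) to subsets of [N], constant on finitely many half-open rational intervals.

Let z be the distribution of X, and Q(σ) the set of demands not in σ. Initially σ is empty, the point is (π₀, x₀), and X is identically ∅. The invariant is:

> z ≪ x, x ∈ R_{Q(σ)}, and (π, x) satisfies γ. If σ ends in (J, i), then (π, x) also satisfies ψ_J ∧ ¬ψ_i.

By the recursion theorem, the program may use sentences about its own behavior. Let L_σ say that the sequence is eventually always σ. Let χ° say that the point is eventually constant and satisfies χ. At stage s = 0, 1, …, the program does the following.

1. Suppose x makes a demand q such that ¬L_{σq} has a PA-proof with code at most s. Then it takes the first such q, replaces σ by σq, and replaces the point by the first rational point, in a fixed enumeration, that restores the invariant.
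2. It replaces X by a step function X′ that has distribution (z + x)/2 and satisfies X′(ω) ⊇ X(ω) for all ω.
3. For each interval on which X is constant, and each i in the value of X there, it enumerates that interval with the sentence ψ_i°.

The point in step 1 exists by G1, since x ∈ ↓(R_{Q(σ)−q} ∩ W_q). Step 2 is carried out by subdividing intervals according to G2. Thus PA proves, by induction on s, that every stage ends and preserves the invariant. Since σ can be extended only boundedly often, PA proves that there are a final sequence and a final point (π, x), and that z converges to this x. In particular, PA ⊢ γ°.

We next show that PA proves, of the final x and for each i,

Bel(ψ_i°) = x({J : i ∈ J}).  (3)

Reason in PA. Let 𝒰 be the up-set of those J for which Pr(⋀_{j∈J} ψ_j° → ψ_i°) holds. Then T_ω proves ψ_i° iff X(ω) ∈ 𝒰 at some stage. Hence Bel(ψ_i°) is the limit of z(𝒰), which is x(𝒰). Every J containing i is in 𝒰. So (3) can fail only if x(J) > 0 for some J ∈ 𝒰 with i ∉ J.

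In that event x makes the demand q = (J, i). Let σ be the final sequence. By the invariant, the implication

L_{σq} → ⋀_{j∈J} ψ_j° ∧ ¬ψ_i°

is provable. (This is available inside PA, since there are only finitely many pairs σ, q, and each of these implications is a theorem.) As J ∈ 𝒰, we get Pr(¬L_{σq}). But then step 1 eventually extends σ, which is a contradiction. This proves (3).

Put p\* = p°. Induction on subformulas now shows that PA ⊢ χ\* ↔ χ°. The Boolean steps use the existence of the final point. For a basic weight formula, the induction hypothesis and D3 give Bel(ψ_i\*) = Bel(ψ_i°) for each of its arguments, and we apply (3). In particular, PA ⊢ γ\*.

In reality the program never extends σ. For if the final sequence σ were nonempty, PA would prove the false sentence ¬L_σ. So the final point really is (π₀, x₀), and each χ\* has the required truth value. Since z ≤ x₀ throughout, ψ_i° is enumerated only if w(ψ_i) > 0 holds at (π₀, x₀). This gives the assertion about soundness.

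In the finite case, replace ≪ by ≤, so that G1 is immediate. Start with a step function of distribution x₀. Perform step 2 only when σ has just changed, and use x in place of (z + x)/2. Then z = x after every stage, and the argument is unchanged. Moreover X is now determined by σ, so it provably belongs to a fixed finite list of functions. Hence T is finite. ■

*Proof of theorem 3.1*

Consider the additional statement

(d) Every admissible point satisfies φ.

Proposition 3.2 shows that (a) implies (b), and (b) implies (c) because the theorems of PA are true. If (d) fails, then by semilinearity it fails at a rational point, and proposition 4.3 refutes (c). Finally, (d) implies (a) by proposition 4.2. ■

Statement (d) can be checked effectively, so both logics are decidable.

## 5. Sound agents

The random theories in theorem 3.1 may assert falsehoods. For sound ones, we obtain an analogue of Solovay's second completeness theorem.

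**Theorem 5.1**

Let ψ₁, …, ψ_N be the arguments of w in φ. Then φ\* is true under every interpretation with a sound random theory iff AXP derives

⋀_i (w(ψ_i) > 0 → ψ_i) → φ.

The same holds for sound finite random theories and AXP_fin.

*Proof*

The antecedent is true of every sound random theory, which gives one direction. Suppose the displayed formula is not derivable. By proposition 4.2 it fails at an admissible point, which we may take rational. It has the same arguments of w as φ. So proposition 4.3 provides a sound random theory for which φ\* is false. ■

**Example 5.2**

Let 0 < r < 1 be rational. Let θ be w(φ) > r, and let χ be w(θ → φ) > r. From χ we get Cχ, by Per. Together with C(χ → θ) this gives Cθ, and then w(φ) ≥ w(θ → φ) > r by (1) and Mon. So the rule Löb yields ⊢ χ → θ. Taking φ to be *false*, we obtain Gödel's second theorem in degrees:

⊢ w(*false*) ≤ r → w(w(*false*) ≤ r) ≤ r.

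Thus a consistent agent can believe to degree at most 0.1 that it is consistent with probability at least 0.9. The bound is attained by the sound agent that asserts the consistency of PA on [0, r), and nothing else. ■

**Example 5.3**

In AXP_fin, the same derivation works with "≥ 1" in place of "> r," and gives

C(w(*false*) < 1) → w(*false*) = 1.

This is not a theorem of AXP. Take γ to be *true*, ψ₁ to be *false*, and ψ₂ to be w(*false*) < 1. The distribution δ_{1,2} concentrated at {1, 2} makes no demands, so it is in R. It falsifies both ψ₁ and ψ₂, and it dominates every distribution. By proposition 4.1, it follows that y_ε = (1 − ε)δ_{1,2} + εδ_∅ is in R for 0 < ε < 1.

Each y_ε satisfies ψ₂ ∧ ¬ψ₁, and y_ε tends to δ_{1,2} as ε tends to 0. The distribution concentrated at {2} makes only the demand ({2}, 1), so in the general case it too is in R. It satisfies w(*false*) = 0, ψ₂, and Cψ₂. By proposition 4.3, there is a *sound* agent that is certain that it is consistent with positive probability. ■

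## 6. Complexity

A formula is *satisfiable* if it is true under some interpretation. Numbers are written in binary. The class 2NEXPTIME consists of the problems solvable in nondeterministic time 2^(2^p(n)), for some polynomial p.

**Theorem 6.1**

Satisfiability is 2NEXPTIME-complete, both for arbitrary and for finite random theories. The lower bound holds for formulas in which w is nested to depth two. The relation γ ⊢ φ is co-2NEXPTIME-complete for both AXP and AXP_fin.

*Proof*

We use the equivalence of (a), (c), and (d) from Sect. 4.

*Upper bound.* We must decide whether some admissible point falsifies φ. Guess a tree whose nodes are sequences of distinct demands, with the empty sequence as root. At each node σ, guess:

- a family 𝒥_σ of subsets of [N], such that the children of σ are exactly the sequences σ(J, i) with J ∈ 𝒥_σ and i ∉ J;
- truth values for the primitive propositions and basic weight subformulas. They must make γ true, make ψ_J ∧ ¬ψ_i true if σ ends in (J, i), and make φ false if σ is the root.

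There are at most N·2^N demands, so the guess has at most doubly exponential size. Let P_σ consist of the x that are supported in 𝒥_σ, give the basic weight formulas their guessed values, and lie in ↓P_ρ for every child ρ. Since ↓ commutes with finite unions, the definition of R shows that the desired point exists iff, for some guess, every P_σ is nonempty.

In the finite case, this is the feasibility of one system of weak and strict linear inequalities, with a vector x_σ for each node. In the general case, each P_σ is, by induction, the intersection of a closed convex set with finitely many open half-spaces. If it is nonempty, its closure is obtained by weakening the strict inequalities. We can therefore test the nodes from the leaves up. For σ we use the system for the subtree at σ, retaining strictness only at σ itself. All these systems have at most doubly exponential size, and linear programming takes polynomial time.

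*Lower bound.* Fix a nondeterministic one-tape machine over {0, 1} that accepts a 2NEXPTIME-complete language in doubly exponential time. Given an input, choose n, polynomial in its length, so that the running time is at most 2^H, where H = 2ⁿ − 1.

Code a configuration by a triple in [0, 1]³: a rational for the state, and the number Σ_j 2e_j/3^j for each half-tape e₁e₂…. A leading digit is read by testing ≤ 1/3 or ≥ 2/3, and is added or removed by an affine map. So there is a fixed closed semilinear relation Step such that, whenever a codes a configuration, Step(a, a′) holds iff a′ = a or a′ codes a successor configuration. The input is accepted iff a chain of 2^H Steps leads from the initial triple to one with an accepting state.

We use primitive propositions *act*, *left*, and p₀, …, p_{n−1}. Let c be the number whose binary digits are the truth values of the p_j. We also use primitive propositions called *registers*: v₀, …, v_n, and u_{e,k}, u′_{e,k} for e ∈ {0, 1} and 1 ≤ k ≤ 9. Put ε = 2^(−n−3). For a register u, write ⟨u⟩ for (w(u) − 1/2)/ε. Let η say that *act* implies the following four conditions.

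1. ⟨v_n⟩ = 0, and for j < n, ⟨v_j⟩ − ⟨v_{j+1}⟩ is 2^j if p_j holds and 0 otherwise. Thus ⟨v₀⟩ = c, and we may use c in linear constraints.
2. For d ∈ {c, c + 1}, e = d mod 2, and each k, we have d ≤ ⟨u_{e,k}⟩ ≤ d + 1 and ⟨u_{e,k}⟩ + ⟨u′_{e,k}⟩ = 2d + 1. We read the nine numbers ⟨u_{e,k}⟩ − d as a list A_d of three triples. The *task* is the first two triples of A_c if *left* holds, and the last two otherwise.
3. If c = H, the task satisfies Step.
4. If c < H, the first and last triples of A_{c+1} are the task. Also, w(*act* ∧ ℓ) ≥ w(*act*) for each literal ℓ in the p_j that is true of the number c + 1. Finally, w(*act* ∧ *left*) and w(*act* ∧ ¬*left*) are both at most w(*act*) − ε.

Let χ say that *act*, η, and Cη hold, that c = 0, and that the task begins with the initial triple and ends in an accepting state. This formula has polynomial size and depth two. Its arguments of w are η and some propositional formulas; we identify them with their indices. For fixed π, the set of x at which η holds is closed. We take γ to be *true*, and show that an admissible point satisfies χ iff the input is accepted.

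Call an admissible point *active* if it satisfies *act* ∧ η ∧ Cη. We claim that the two triples in the task of an active point (π, x) are joined by a chain of 2^(H−c) Steps. For c = H this is condition 3. We proceed by downward induction.

Let c < H, and let λ be *left* or ¬*left*. By condition 4, some J with x(J) > 0 contains *act* but not *act* ∧ λ. It also contains η. Any set of positive probability that contains a formula *act* ∧ ℓ contains *act*, since otherwise x makes a demand q with W_q empty. So condition 4 forces J to contain *act* ∧ ℓ for every literal ℓ true of c + 1.

Let q be the demand (J, *act* ∧ λ). There is some y ≥ x in R ∩ W_q. In the finite case this is proposition 4.1. In the general case we also use that W_q is closed, and that R is closed by proposition 4.1. Thus there is an active point (π′, y), with counter c + 1, at which λ is false.

No register has smaller weight at y than at x. The registers holding A_{c+1} come in pairs with the same sums at x and y, so A_{c+1} is the same at both points. Applying the induction hypothesis for both choices of λ joins the first triple of A_{c+1} to the second, and the second to the third. This proves the claim. Hence, if an admissible point satisfies χ, the input is accepted.

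Conversely, take an accepting chain of 2^H Steps, and halve it repeatedly to form a binary tree of depth H. We attach a point to each node. At a node of depth c, let π make *act* and all registers true, give the counter the value c, and make *left* true exactly at left children and the root.

Let A_{c+1} list the first, middle, and last triples of the node's segment; at a leaf, use zeros. Let A_c be the list formed in this way at the parent; at the root, use the first triple followed by two copies of the last. Conditions 1 and 2 now prescribe a weight in [1/2, 1] for each register, and these weights do not decrease from parent to child. Let x be the distribution of the following function X.

- If ω < cε, then X(ω) = [N].
- If cε ≤ ω < (c + 1)ε and c < H, then X(ω) consists of η and the propositional arguments true at both children.
- Otherwise, X(ω) consists of η and the registers whose prescribed weight exceeds ω.

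Since (c + 1)ε < 1/2, the registers get their prescribed weights, and (π, x) satisfies η ∧ Cη. Also, X increases pointwise from parent to child.

We check that x ∈ R by induction from the leaves, using proposition 4.1. The first clause creates no demands. A demand from the second is met by one of the children. A demand (J, i) from the third is met by δ_{[N]} ∈ R, with an assignment that makes *act* false and makes exactly the registers in J true. So the point at the root is admissible, and it satisfies χ. ■

## 7. Related work

Our language and the axioms W1, W2, and W6 come from Fagin, Halpern, and Megiddo (1990) and Fagin and Halpern (1991). Ruspini (1987) treats belief as the probability of knowledge in the modal logic S5. Logics built on that idea are given by Godo, Hájek, and Esteva (2003) and Dubois, Godo, and Prade (2023). Fagin and Halpern (1994) allow nested weight formulas, with a probability space at each possible world. None of these gives belief an arithmetical meaning, so Löb's theorem plays no part in them.

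The closest results are in provability logic. The self-referential program of proposition 4.3 adapts the method of Solovay (1976). Unlike Solovay, we let the theory vary with the formula to be refuted, as Guaspari and Solovay (1979) do with proof predicates. Logics with a separate provability operator for each of several theories are studied by Smoryński (1985) and Carlson (1986), and the finite case of proposition 4.3 is close to that work. Our language, however, names no individual theory and puts no bound on their number. The new ingredients are the persistence axiom, the region R with its derivation by Löb's rule, and the limiting construction for infinitely many theories. The resulting logics are much harder than Solovay's, which is PSPACE-complete (see Švejdar 2003).

The relation ≪ is the approximation relation of the probabilistic powerdomain (Jones and Plotkin 1989). Our lower bound uses the halving argument of Savitch (1970), in the spirit of the lower bounds for theories of addition of Fischer and Rabin (1974). Example 5.3 resembles the known descending sequences of consistent theories in which each proves the consistency of the next (see Pakhomov and Walsh 2021).

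Bienvenu et al. (2014) study the deductive power of randomly chosen axioms. Christiano et al. (2013) and Garrabrant et al. (2016) construct assignments of probabilities to sentences that have approximate forms of self-knowledge. Their numbers are not probabilities of provability, and they do not seek a complete set of laws.

## 8. Conclusions

We have given complete and decidable propositional logics for the probability of provability, for randomized recursively enumerable extensions of Peano arithmetic. Beyond the familiar inequalities for unnormalized belief functions, every law that these agents share follows from persistence and Löb's rule. The whole difference between finitely and infinitely many theories is whether weak lower bounds persist along with strict ones.

Our results concern the laws common to all agents in a class, and a particular agent may obey more. It would be interesting to know which extensions of AXP arise in this way, and which axioms are needed when products of weights are allowed.
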